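\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{\normalsize A Short Proof of Interval Coverage for Experiments with Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the units of a randomized experiment can affect one another without restriction, few causal quantities admit valid intervals. \citet{choi} showed that regression contrasts of attributable effects do. We give a short proof of his coverage theorem from first principles. It combines the normal equations of least squares with one Lindeberg replacement argument. It quotes no central limit theorem, concentration inequality, or matrix perturbation bound, and it needs no separate case for degenerate variance. The proof also bounds the coverage error in finite samples, and shows that the theorem's safety margin of order $N^{-5/9}$ can be replaced by any margin of larger order than $1/N$, a threshold that is sharp.
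\end{abstract}

\section{Introduction}

In a vaccine trial or an experiment on a social network, a unit's outcome may respond to treatments given to any of the others. For such experiments with binary outcomes, \citet{choi} proposed to estimate the coefficients of regressions such as
\[
\textit{Effect}_i \sim \beta_1\cdot\textit{Treatment}_i+\beta_2\cdot\textit{\#Treated Friends}_i+\textit{controls},
\]
where $\textit{Effect}_i$ is the unobserved change in the outcome of unit $i$ relative to a fixed counterfactual. His main theorem \citep[Proposition 3]{choi} states that explicit prediction intervals for these coefficients have asymptotically valid coverage, whatever the interference may be.

The original proof treats the estimation error as a nonlinear function of sample moments and expands it by the mean value theorem. The remainder is controlled by a matrix derivative formula, McDiarmid's inequality, and a perturbation bound for inverses. The linear term is passed to the normal approximation theorem of \citet{rinott} for dependency graphs, which rests on Stein's method. Experiments in which this term has variance below $N^{-5/4}$ are handled by a second argument.

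The main result of this paper is a proof that needs none of these tools. The normal equations split the error exactly into its center, its linear term, and a product of two averages. Markov's inequality disposes of the product. For the linear term, we reveal the treatments one at a time and replace each increment by a Gaussian. The total cost of the replacements is proportional to the variance, so a small variance causes no difficulty. The complete argument, including the normal approximation, is in Appendices \ref{sec: tool} and \ref{sec: main proof}. Choi's two other propositions follow from the same lemma in a paragraph each.

\paragraph{Limitations} Our normal approximation is for sums of local functions of independent variables. This is the setting of Choi's theorem, but it is narrower than that of general dependency graphs. We do not optimize the constants or the rate of convergence.

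\subsection{Related Work}

Attributable effects are due to \citet{rosenbaum}. The estimands, assumptions, and intervals below are those of \citet{choi}, whose proof of the coverage theorem is the only one we know.

Our ingredients have precedents, and the contribution lies in combining them. The replacement method is due to \citet{lindeberg}; versions for dependent variables are given by \citet{chatterjee} and \citet{bardet}. The closest argument is that of \citet{janson} for $m$-dependent sequences. He also passes to the Doob martingale and obtains error terms proportional to the total variance. He then shows that the quadratic variation concentrates and invokes a martingale central limit theorem. We avoid both steps by freezing the few treatments on which an increment depends, much as a neighborhood is removed in Stein's method \citep[Sec.~3.2]{ross}. Linearizing least squares through its normal equations is standard \citep{kbb}.

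\paragraph{Other related works} Berry--Esseen bounds under general local dependence are given by \citet{chenshao}, and recently by \citet{cai} and \citet{janisch}. For sampling without replacement we use the coupling of \citet{hajek}. No result of the works cited in this section is assumed in our proofs.

\section{Basic Approach} \label{sec: basic}

We first fix notation and describe the argument for the simplest contrast.

\subsection{The Setting}

Let $X\in\{0,1\}^N$ be the random treatment assignment, and let the outcomes $Y\in\{0,1\}^N$ be an arbitrary function of $X$. Let $\theta\in\{0,1\}^N$ be the outcomes under a fixed counterfactual, such as treating nobody. The vector $\theta$ is unknown but not random, and the attributable effects are $A=Y-\theta$.

Throughout, $Z$ is standard normal, $\alpha\in(0,1/2)$ is fixed, and $z>0$ satisfies $\PP(|Z|>z)=2\alpha$. We write $\sd$ for standard deviation.

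\subsection{A Difference in Means}

Suppose that $N_1$ units are treated and $N_0=N-N_1$ are not. Let $\tau_1$ be the mean of $A$ over the treated minus its mean over the controls, and let $\hat\tau_1$ be the same contrast of $Y$. The following is Proposition 1 of \citet{choi}; we prove it in Appendix \ref{sec: tau proof}.

\begin{proposition} \label{th: tau}
Let the treated units be a simple random sample of size $N_1$, where $N\to\infty$ and $N_1/N\to\rho\in(0,1)$. Then
\[
\liminf_{N\to\infty}\ \PP\left(|\hat\tau_1-\tau_1|\le z\sqrt{\frac{N}{N-1}\cdot\frac{N}{4N_1N_0}}\right)\ge 1-2\alpha .
\]
\end{proposition}

\subsection{Discussion}

The error $\hat\tau_1-\tau_1$ is a contrast of $\theta$ alone, so the interference does not enter its distribution. Here and in the general case, we write the centered error as $S+R$, where $S$ is a sum of local functions of independent variables and $R$ is small. Coverage then follows from $|S+R|\le s$, for a radius $s\ge z\sd(S)$.

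It is not necessary for $S/\sd(S)$ to be asymptotically normal. It is enough for $S$ to resemble a Gaussian at the scale $s$. Lemma \ref{le: main} shows that the discrepancy at this scale has order $\Var(S)/(Ns^3)$, which is at most $1/(z^2Ns)$. Thus $Ns\to\infty$ suffices, however small the variance.

\section{General Case}

\paragraph{Preliminaries} Unit $i$ has regressors $v_i=(\xi_i(X),\phi_i)\in\mathbb{R}^{d+K}$, where the $K\ge0$ controls $\phi_i$ are not random. The estimand $(\beta,\gamma)$ minimizes
\[
\sum_{i=1}^N\left(A_i-\xi_i(X)^T\beta-\phi_i^T\gamma\right)^2,
\]
and the estimate $(\hat\beta,\hat\gamma)$ minimizes the same sum with $Y$ in place of $A$. If the minimizers are not unique, any may be chosen. Let
\[
M=\frac1N\sum_{i=1}^N v_iv_i^T,\qquad \bar M=\E M .
\]
The following assumptions concern the regressors only.

\begin{assumption} \label{as: local}
There is a network $G$, with in-degrees and out-degrees at most $d_{\max}$, such that $\xi_i(X)$ is determined by the treatments of the units in $I_i=\{i\}\cup\{j:G_{ij}=1\}$.
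\end{assumption}

\begin{assumption} \label{as: bounded}
Almost surely, $\|v_i\|_\infty\le B$ for all $i$.
\end{assumption}

\begin{assumption} \label{as: lambda}
All eigenvalues of $\bar M$ are at least $\lambda>0$.
\end{assumption}

\subsection{Coverage}

Fix a coordinate $\ell\le d$, with standard basis vector $e_\ell$, and define the weights
\begin{equation} \label{eq: weights}
\bar w_i=\frac1N e_\ell^T\bar M^{-1}\E v_i,\qquad
\ddot w_i=\frac1N e_\ell^T\bar M^{-1}\left(v_i-M\bar M^{-1}\E v_i\right).
\end{equation}
Given a margin $\delta>0$, and with $\vartheta$ ranging over $\{0,1\}^N$, let
\begin{align*}
U&=\max_\vartheta\left[\bar w^T\vartheta+z\sd(\ddot w^T\vartheta)\right], &
U'&=\max_\vartheta\ \bar w^T\vartheta+\delta,\\
L&=\min_\vartheta\left[\bar w^T\vartheta-z\sd(\ddot w^T\vartheta)\right], &
L'&=\min_\vartheta\ \bar w^T\vartheta-\delta .
\end{align*}

\begin{theorem} \label{th: main}
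Let $X_1,\dots,X_N$ be independent, and let Assumptions \ref{as: local}--\ref{as: lambda} hold. Then the interval
\[
\left[\hat\beta_\ell-\max(U,U'),\ \hat\beta_\ell-\min(L,L')\right]
\]
contains $\beta_\ell$ with probability at least
\[
1-2\alpha-c\left((N\delta)^{-1/4}+N^{-1}\right),
\]
where $c$ depends only on $d+K$, $d_{\max}$, $B$, $\lambda$, and $\alpha$.
\end{theorem}

Proposition 3 of \citet{choi} asserts asymptotic coverage of at least $1-2\alpha$ when the treatments are i.i.d.\ Bernoulli and $\delta=\epsilon N^{-5/9}$ for a fixed $\epsilon>0$. Theorem \ref{th: main} gives this with a shortfall of $O(N^{-1/9})$, uniformly in $\theta$. It also allows unequal treatment probabilities, and any margin with $N\delta\to\infty$.

\subsection{Consistency}

The same argument gives consistency under more general designs.

\begin{proposition} \label{th: consistency}
Let $X$ be a function of independent variables $\omega_1,\dots,\omega_N$, such that changing one $\omega_j$ changes at most $C$ treatments. Let Assumptions \ref{as: local}--\ref{as: lambda} hold, and suppose that some matrix $\Gamma$ satisfies $\E\xi_i(X)=\Gamma\phi_i$ for all $i$. If $N\to\infty$ with $C,d,K,d_{\max},B,\lambda$ fixed, then $\hat\beta-\beta=O_P(N^{-1/2})$.
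\end{proposition}

This contains both cases of Proposition 2 of \citet{choi}. If $\phi_i=\E\xi_i(X)$, take $\Gamma$ to be the identity. If $\phi_i$ indicates membership in classes on which $\E\xi_i(X)$ is constant, take those constants as the columns of $\Gamma$.

\section{Example}

We show that for no $\epsilon>0$ does the margin $\delta=\epsilon/N$ guarantee coverage.

\paragraph{Setup} Let $\alpha=0.025$, so that $z<2$. Let the treatments be i.i.d.\ Bernoulli$(0.9)$, so that $\sd(X_1)=0.3$. Take $N\ge4$, $d=1$, $K=0$, $\theta=(1,\dots,1)$, and
\[
\xi_1=(1+X_1)/\epsilon,\qquad \xi_i=1/\epsilon\quad(i\ge2).
\]
Assumptions \ref{as: local}--\ref{as: lambda} hold with the empty network, $B=2/\epsilon$, and $\lambda=\epsilon^{-2}$. Writing $n=N+2.7$ and $m_i=\epsilon\,\E\xi_i\in\{1,\,1.9\}$, we have
\[
\bar w_i=\frac{\epsilon m_i}{n},\qquad
\ddot w_i=\frac{\epsilon}{n}(X_1-0.9)\left(1\{i=1\}-\frac{3m_i}{n}\right).
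\]

\paragraph{Results} Since $z\sd(\ddot w_i)\le0.6\,\epsilon/n<\bar w_i$, the maxima defining $U$ and $U'$ are both attained at $\vartheta=\theta$. As $|1-3\sum_i m_i/n|\le2$, it follows that
\[
U\le\bar w^T\theta+1.2\,\epsilon/n,\qquad U'=\bar w^T\theta+\epsilon/N .
\]
When $X_1=0$, the error is $\hat\beta_1-\beta_1=\epsilon=\bar w^T\theta+1.8\,\epsilon/n$, which exceeds both. The nominal 95\% interval therefore has coverage at most 90\% for every $N\ge4$.

\section{Conclusions}

Coverage of Choi's intervals follows from the normal equations and a single replacement argument. The cost of linearization and the cost of normal approximation both become negligible once the interval is much wider than $1/N$, and in general this scale cannot be improved.

\paragraph{Supplemental Materials} The appendix contains the proofs of Theorem \ref{th: main} and Propositions \ref{th: tau} and \ref{th: consistency}.

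\begin{thebibliography}{99}
\small

\bibitem[Bardet et~al.(2008)]{bardet}
Bardet, J.-M., Doukhan, P., Lang, G., and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. \emph{ESAIM: Probability and Statistics}, 12:154--172.

\bibitem[Cai et~al.(2026)]{cai}
Cai, Z.-J., Shao, Q.-M., and Zhang, Z.-S. (2026). Refined Berry--Esseen bounds under local dependence. arXiv:2602.02217.

\bibitem[Chatterjee(2006)]{chatterjee}
Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Annals of Probability}, 34:2061--2076.

\bibitem[Chen and Shao(2004)]{chenshao}
Chen, L.~H.~Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Annals of Probability}, 32:1985--2028.

\bibitem[Choi(2021)]{choi}
Choi, D. (2021). New estimands for experiments with strong interference. arXiv:2107.00248. Proposition numbers refer to the revised version bearing this title.

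\bibitem[H\'ajek(1960)]{hajek}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374.

\bibitem[Janisch(2026)]{janisch}
Janisch, M. (2026). A truncated-moment Berry--Esseen bound for dependency graphs. arXiv:2611.36519.

\bibitem[Janson(2021)]{janson}
Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

\bibitem[Kuchibhotla et~al.(2018)]{kbb}
Kuchibhotla, A.~K., Brown, L.~D., and Buja, A. (2018). Model-free study of ordinary least squares linear regression. arXiv:1809.10538.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225.

\bibitem[Rinott(1994)]{rinott}
Rinott, Y. (1994). On normal approximation rates for certain sums of dependent random variables. \emph{Journal of Computational and Applied Mathematics}, 55:135--143.

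\bibitem[Rosenbaum(2001)]{rosenbaum}
Rosenbaum, P.~R. (2001). Effects attributable to treatment: inference in experiments and observational studies with a discrete pivot. \emph{Biometrika}, 88:219--231.

\bibitem[Ross(2011)]{ross}
Ross, N. (2011). Fundamentals of Stein's method. \emph{Probability Surveys}, 8:210--293.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{A Tail Bound for Local Sums} \label{sec: tool}

Our proofs use one tool. Part (a) is the familiar variance bound for functions with bounded differences.

\begin{lemma} \label{le: main}
Let $S$ be a function of independent variables $X_1,\dots,X_N$, with mean zero and variance $\sigma^2$. Suppose that changing one variable changes $S$ by at most $\kappa$.
\begin{enumerate}
\item[(a)] It holds that $\sigma^2\le N\kappa^2$.
\item[(b)] Suppose also that $S$ is a sum of terms, where each term uses at most $k$ variables and each variable is used by at most $k$ terms, $k\ge1$. Then for every positive $s\ge z\sigma$ and every $u\in(0,1/2)$,
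\[
\PP\big(|S|>(1-u)s\big)\le 2\alpha+2zu+\frac{c_0k^2\kappa}{z^2u^3s},
\]
where $c_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S_j=\E[S\mid X_1,\dots,X_j]$, $D_j=S_j-S_{j-1}$, and $\sigma_j^2=\E D_j^2$. As $S_j$ is obtained by integrating out the later variables, changing one variable changes it by at most $\kappa$. As $S_{j-1}$ is the average of $S_j$ over $X_j$, it follows that $|D_j|\le\kappa$. Martingale increments are orthogonal, so $\sigma^2=\sum_j\sigma_j^2\le N\kappa^2$.

(b) Fix a smooth $\psi:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let
\[
h(y)=\psi\left(\frac{|y|-(1-2u)s}{us}\right),\qquad T=\sup|h'''|=\frac{\sup|\psi'''|}{(us)^3}.
\]
Because $s\ge z\sigma$ and the density of $|Z|$ is less than $1$,
\begin{equation} \label{eq: sandwich}
\PP\big(|S|>(1-u)s\big)\le\E h(S),\qquad \E h(\sigma Z)\le\PP\big(|Z|>(1-2u)z\big)\le2\alpha+2zu .
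\end{equation}

To compare the two expectations, take $Z_j\sim N(0,\sigma_j^2)$, independent of each other and of $X$, and let $H_j=S_{j-1}+Z_{j+1}+\dots+Z_N$. Since $H_j+D_j=H_{j+1}+Z_{j+1}$ for $j<N$,
\begin{equation} \label{eq: telescope}
\E h(S)-\E h(\sigma Z)=\sum_{j=1}^N\E\big[h(H_j+D_j)-h(H_j+Z_j)\big].
\end{equation}
Expand $h$ to second order about $H_j$. The linear terms vanish, as $D_j$ and $Z_j$ have mean zero given $H_j$. Also $\E[Z_j^2\mid H_j]=\sigma_j^2$, $\E|D_j|^3\le\kappa\sigma_j^2$, and $\E|Z_j|^3\le2\sigma_j^3\le2\kappa\sigma_j^2$. The $j$th summand is therefore at most
\[
\tfrac12\E\big[h''(H_j)(D_j^2-\sigma_j^2)\big]+\tfrac12T\kappa\sigma_j^2 .
\]

Terms of $S$ that do not use $X_j$ contribute nothing to $D_j$, so $D_j$ is a function of at most $k^2$ of the variables. Let $H_j^\circ$ be $H_j$ with these variables frozen at arbitrary fixed values. Then $H_j^\circ$ is independent of $D_j$, and $|H_j-H_j^\circ|\le k^2\kappa$. Hence
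\[
\E\big[h''(H_j)(D_j^2-\sigma_j^2)\big]
=\E\big[\big(h''(H_j)-h''(H_j^\circ)\big)(D_j^2-\sigma_j^2)\big]
\le Tk^2\kappa\cdot2\sigma_j^2 .
\]
Summing over $j$ bounds \eqref{eq: telescope} by $2Tk^2\kappa\sigma^2\le2Tk^2\kappa s^2/z^2$. With \eqref{eq: sandwich}, this proves the claim for $c_0=2\sup|\psi'''|$.
\end{proof}

\subsection{Proof of Theorem \ref{th: main}} \label{sec: main proof}

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $c$ is a constant as in the theorem, which may change from line to line. Clipping the regressors to $[-B,B]$ alters them only on a null event, so we may take Assumption \ref{as: bounded} to hold for every assignment.

\paragraph{1. Decomposing the error:} Let $\Delta=(\hat\beta-\beta,\ \hat\gamma-\gamma)$, and let
\[
\mu=\bar M^{-1}\frac1N\sum_{i=1}^N\theta_i\,\E v_i,\qquad
g=\frac1N\sum_{i=1}^N v_i(\theta_i-v_i^T\mu),
\]
so that $\|\mu\|\le c$ and $\E g=0$. Subtracting the normal equations for $A$ from those for $Y$ gives $M\Delta=N^{-1}\sum_i\theta_iv_i$, that is, $M(\Delta-\mu)=g$. Equivalently,
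\[
\Delta=\mu+\bar M^{-1}g+\bar M^{-1}(\bar M-M)(\Delta-\mu).
\]
By \eqref{eq: weights}, the $\ell$th coordinates of the first two terms are $\bar w^T\theta$ and $S:=\ddot w^T\theta$. Writing $R$ for that of the third, we have
\begin{equation} \label{eq: decomposition}
\hat\beta_\ell-\beta_\ell=\bar w^T\theta+S+R .
\end{equation}

\paragraph{2. Bounding the remainder:} The variable $S$, and each entry of $g$ and of $M-\bar M$, has mean zero and is an average of $N$ terms bounded by $c$, of which the $i$th uses only the treatments in $I_i$. By Assumption \ref{as: local}, each satisfies the hypotheses of Lemma \ref{le: main} with $k=d_{\max}+1$ and $\kappa=c/N$. By part (a),
\[
Q:=\|g\|^2+\|M-\bar M\|^2\qquad\text{satisfies}\qquad\E Q\le c/N .
\]
If $Q\le\lambda^2/4$, then all eigenvalues of $M$ are at least $\lambda/2$, and so
\begin{equation} \label{eq: remainder}
\|\Delta-\mu\|\le\frac{2\|g\|}{\lambda},\qquad
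|R|\le\frac{2\|M-\bar M\|\,\|g\|}{\lambda^2}\le\frac{Q}{\lambda^2}.
\end{equation}
Markov's inequality for $Q$ now gives $\PP(|R|>t)\le c/(Nt)+c/N$ for every $t>0$.

\paragraph{3. Combining the bounds:} Let $s=\max(z\sd(S),\,\delta)$. Taking $\vartheta=\theta$ shows that $\max(U,U')\ge\bar w^T\theta+s$ and $\min(L,L')\le\bar w^T\theta-s$. By \eqref{eq: decomposition}, the interval can miss $\beta_\ell$ only if $|S+R|>s$. For $u\in(0,1/2)$, Lemma \ref{le: main}(b) and Step 2 bound the probability of this event by
\[
\PP\big(|S|>(1-u)s\big)+\PP\big(|R|>us\big)\le2\alpha+c\left(u+\frac{1}{u^3N\delta}+\frac1N\right).
\]
Setting $u=(N\delta)^{-1/4}$ proves the theorem. (If this value is $1/2$ or more, the theorem holds trivially with $c\ge2$.) \qed

\subsection{Proof of Proposition \ref{th: tau}} \label{sec: tau proof}

Let $s$ be the stated half-width, which has order $N^{-1/2}$. Let $\bar\theta$ be the mean of $\theta$, and let $a_i=N(\theta_i-\bar\theta)/(N_1N_0)$. Then $\hat\tau_1-\tau_1=\sum_ia_iX_i$, where $\sum_ia_i=0$ and $\kappa:=\max_i|a_i|=O(1/N)$.

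Draw i.i.d.\ uniform variables $\omega_i$ on $[0,1]$, treat the $N_1$ units with the smallest values, and let $X_i'=1\{\omega_i\le N_1/N\}$. The error equals $S+R$, where
\[
S=\sum_{i=1}^Na_iX_i',\qquad R=\sum_{i=1}^Na_i(X_i-X_i').
\]
The terms of $S$ are independent, $\E S=0$, and $\Var(S)=N\bar\theta(1-\bar\theta)/(N_1N_0)\le s^2/z^2$.

The count $N'=\sum_iX_i'$ is independent of the ranks of the $\omega_i$. Given $N'$, the variable $R$ is thus, up to sign, the sum of $|N'-N_1|$ draws without replacement from $a_1,\dots,a_N$. The draws have mean zero, and their pairwise covariance is $-\sum_ia_i^2/(N(N-1))\le0$. Hence
\[
\E R^2\le\kappa^2\,\E|N'-N_1|\le\kappa^2\sqrt N=o(s^2).
\]
For fixed $u\in(0,1/2)$ it follows that $\PP(|R|>us)\to0$. Since $\kappa/s\to0$, Lemma \ref{le: main}(b) with $k=1$ gives $\limsup\PP(|S+R|>s)\le2\alpha+2zu$. Now let $u\to0$. \qed

\subsection{Proof of Proposition \ref{th: consistency}}

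Step 1 of Appendix \ref{sec: main proof} holds for any design. Changing one $\omega_j$ changes at most $C(d_{\max}+1)$ of the $v_i$, so Lemma \ref{le: main}(a), applied to the variables $\omega_j$, again gives $\E Q=O(1/N)$. By \eqref{eq: remainder}, $\Delta-\mu=O_P(N^{-1/2})$.

It remains to show that the first $d$ entries of $\mu$ vanish. Let $\gamma_0$ be a least squares coefficient of $\theta$ on the controls, so that $\sum_i\phi_i(\theta_i-\phi_i^T\gamma_0)=0$. Since $\E v_i=(\Gamma\phi_i,\phi_i)$, it follows that $\sum_i\E[v_i(\theta_i-\phi_i^T\gamma_0)]=0$. Thus $m=(0,\gamma_0)$ solves $\bar Mm=N^{-1}\sum_i\theta_i\E v_i$, whose unique solution is $\mu$. \qed

\end{document}
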